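\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\cloud}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\jump}{\mathrm{sj}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title[An area law for conditional particle filters]{An area law for
conditional particle filters with diffuse initial distributions}
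\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The auxiliary initialisation conditional particle filter (AI-CPF) of
Karppinen and Vihola draws its $N$ initial particles using a reversible
Markov transition, whose scale is tuned by adaptation. We ask whether a
better transition, or more particles, could make the tuning unnecessary.
The answer starts from an exact area law. Suppose that the initial
distribution is flat, the first smoothing marginal is regular, and the
initial state is selected with its exact marginal weights, as happens with
a single time step. Then the expected symmetrised Bregman jump of the
initial state, integrated over the logarithm of the random-walk scale,
equals $2\log N$. The value is the same for every such target, every
dimension and every symmetric atomless increment distribution.

We then consider the actual algorithm, with a flat initial distribution and
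potentials depending on the current state, when the location of the state
is unknown and its scale is known up to a factor $R$. For every model and
every non-adaptive, possibly randomised transition, the worst-case spectral
gap is at most $96\log N/\log R$. If the first smoothing marginal is
Gaussian on $\R^d$, the worst-case normalised squared jump is at most
$\min\{1,\log N/(d\log R)\}$. For bounded potentials, we construct a
transition which attains the latter bound, with its constant, as
$N\to\infty$, uniformly in $R$. In this setting, a normalised squared jump
$\varepsilon\in(0,1)$ without tuning costs $R^{d\varepsilon+o(1)}$
particles.
\end{abstract}

\maketitle

\section{Introduction}

A diffuse initial distribution is used in a hidden Markov model when little
is known about the first latent state. Usually, one then knows neither
where the smoothing distribution of this state lies, nor how wide it is.
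The conditional particle filter (CPF) \cite{adh,whiteley} is wasteful in
this situation, because it draws its initial particles from the prior.

Karppinen and Vihola \cite{kv} proposed the auxiliary initialisation CPF
(AI-CPF), which belongs to the augmentation schemes of \cite{fm}. It takes
one step from the current initial state with a transition $Q$ that is
reversible with respect to the initial measure, and draws the new particles
by further $Q$-steps from there. A random-walk $Q$ removes the need to know
the location. The width still matters, as the experiments in
\cite[Section 4.1]{kv} show, and it is learnt in \cite{kv} by adaptation.

The method is valid for any reversible $Q$, however, and it has $N$
particles at its disposal. Could a single $Q$ spread these particles over
all plausible scales, so that nothing needs to be tuned? If the width is
known up to a factor $R$, there are only about $\log R$ scales to cover,
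and one might hope that a few particles for each would be enough.

We show that this hope fails, and determine by how much. The reason is a
conservation law. For a random-walk $Q$ with symmetric atomless increments,
plot the expected jump of the initial state against the logarithm of the
scale. If the jump is measured by the symmetrised Bregman divergence of the
(regular) target, and the selection uses exact marginal weights, then the
area under this curve is exactly $2\log N$. The choice of increments can
only redistribute the area. A related identity bounds the actual AI-CPF
with an arbitrary non-adaptive $Q$. For a flat initial measure, bounded
potentials and a Gaussian first smoothing marginal on $\R^d$, we find that
the best normalised squared jump which can be guaranteed without tuning is
\[
   (1+o(1))\min\Big\{1,\frac{\log N}{d\log R}\Big\}
   \qquad\text{as $N\to\infty$, uniformly in $R$.}
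\]
An upper bound of order $\log N/\log R$ holds without Gaussianity or
boundedness.

With a single time step, the AI-CPF is the multiproposal sampler of
Tjelmeland \cite{tjelmeland}. Multiproposal methods have been studied by
scaling limits \cite{bdm}, and more recently in \cite{madprops,carigi}. The
closest result we know of is that of Pozza and Zanella \cite{pz}. For
Gaussian random-walk proposals and a smooth strongly log-concave target
with condition number $\kappa$, they bound the spectral gap by a constant
times $\kappa(\log N+\log d)^2/d$. Their bound concerns one target and
allows any selection rule. Ours are restricted to the selection of the
AI-CPF, but allow any $Q$, account for the range of scales, and have the
sharp constant in the Gaussian case. Robustness to the scale was formalised
for Metropolis--Hastings algorithms in \cite{lz}, and it was shown in
\cite{glr} that a randomised step size makes the gap decay at most
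polynomially as the step size grows. We are unaware of earlier work which
identifies the best attainable robustness.

The identity behind the area law comes from information theory. For
Gaussian noise it is the relation between entropy and minimum mean square
error of Guo, Shamai and Verd\'u \cite{gsv}. Versions for other channels
are in \cite{gsv2} and in the area theorem of coding theory \cite{mmru},
from which we borrow the name. We do not claim this identity as new. Our
contribution is to recognise the AI-CPF as such a channel, and to derive
the area laws and the minimax results.

Section \ref{sec:model} recalls the algorithm and relates it to an
idealised version. The area laws are stated in Section \ref{sec:area}, and
the minimax results in Section \ref{sec:minimax}. Section
\ref{sec:discussion} discusses their implications and limits. The main
proofs are in the appendices.

\section{The model and the initial particles}
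\label{sec:model}

We consider smoothing distributions in the Feynman--Kac form
\begin{equation}
  \label{eq:fk}
  \pi(\ud x_{1:T}) = \frac{1}{\mathcal{Z}} M_1(\ud x_1)G_1(x_1)
  \prod_{t=2}^T M_t(x_{t-1},\ud x_t)G_t(x_t).
\end{equation}
Here $M_1$ is a $\sigma$-finite measure on a Polish space $\X$, the
$M_{2:T}$ are Markov transitions, $G_t:\X\to[0,\infty)$, and
$0<\mathcal{Z}<\infty$. The potentials depend on the current state only, as
in the bootstrap filter. We write $g$ for the density of the first marginal
of $\pi$ with respect to $M_1$. The model is \emph{fully diffuse} if
$\X=\R^d$ and $M_1$ is the Lebesgue measure, and then we write $p=g$.

A transition $Q$ is $M_1$-reversible if
$M_1(\ud x)Q(x,\ud y)=M_1(\ud y)Q(y,\ud x)$. Algorithm \ref{alg:aicpf} is
the AI-CPF of \cite{kv} with such a $Q$ and $N\ge2$. We store the reference
path at random indices, which does not affect the law of the output. All
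our results hold for both ancestor tracing and backward sampling. For the
latter, the $M_t$ are assumed to have densities with respect to a
$\sigma$-finite measure.

\begin{algorithm}
\caption{$\text{AI-CPF}(X_{1:T};Q,N)$}
\label{alg:aicpf}
\begin{algorithmic}[1]
\State Draw $K$ uniformly from $\{1{:}N\}$ and set $X^{(K)}=X_1$.
\State Draw $X_0\sim Q(X_1,\uarg)$, and then $X^{(i)}\sim Q(X_0,\uarg)$
independently for $i\neq K$.
\State For $t=2,\ldots,T$, place $X_t$ at a uniformly drawn index. Each
other particle independently picks an ancestor with probability
proportional to $G_{t-1}$, and moves from it by $M_t$.
\State Pick $X_T'$ among the last particles with probability proportional
to $G_T$.
\State For $t=T-1,\ldots,1$, let $X'_t$ be the ancestor of $X'_{t+1}$
(ancestor tracing), or pick it with probability proportional to
$G_t(\uarg)M_{t+1}(\uarg,X'_{t+1})$ (backward sampling).
\State \textbf{output} $X'_{1:T}$.
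\end{algorithmic}
\end{algorithm}

\begin{definition}[Non-adaptive initialisation]
A non-adaptive initialisation is a measurable family $\{Q_\zeta\}$ of
$M_1$-reversible transitions, together with a probability distribution for
$\zeta$. Each iteration draws an independent $\zeta$ and runs Algorithm
\ref{alg:aicpf} with $Q_\zeta$. A fixed $Q$ is a special case.
\end{definition}

Let $P$ denote the resulting transition from $X=X_{1:T}$ to $X'=X'_{1:T}$.
Expectations are taken in stationarity, that is, with $X\sim\pi$. We call
$\cloud=X^{(1:N)}$ the \emph{cloud}. By reversibility, the law of
$(X_0,\cloud,K,X_{2:T})$ given $\zeta$ is
\begin{equation}
  \label{eq:joint}
  \frac1N M_1(\ud x_0)\Big[\prod_{i=1}^N Q_\zeta(x_0,\ud x^{(i)})\Big]
  g(x^{(k)})\,\pi(\ud x_{2:T}\mid x^{(k)}).
\end{equation}
The conditional law of $X$ given the cloud is therefore
\[
  \pi_\cloud(\ud x_{1:T})=\sum_{i=1}^N w_i\,\delta_{X^{(i)}}(\ud x_1)\,
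  \pi(\ud x_{2:T}\mid x_1),
  \qquad w_i=\frac{g(X^{(i)})}{\sum_j g(X^{(j)})}.
\]
The \emph{idealised} AI-CPF, with transition $\bar P$, generates the cloud
in the same way and then draws $X'\sim\pi_\cloud$. If $T=1$, then
$\bar P=P$.

For non-constant $f\in L^2(\pi)$, define
\[
  \Dir(P,f)=\tfrac12\E\big[(f(X')-f(X))^2\big],\qquad
  \eff(P,f)=\frac{\Dir(P,f)}{\Var_\pi(f)},\qquad
  \Gap(P)=\inf_f\eff(P,f).
\]
Thus $\eff(P,f)$ is one minus the lag-one autocorrelation of $f$. For a
reversible chain, the integrated autocorrelation time of $f$ lies between
$2/\eff(P,f)-1$ and $2/\Gap(P)-1$. When $\X=\R^d$ and $X_1$ has covariance
$\Sigma$, we also use the normalised squared jump
\[
  \jump(P)=\frac{1}{2d}\,\E\big|\Sigma^{-1/2}(X_1'-X_1)\big|^2 .
\]
This is the average of $\eff$ over the $d$ standardised coordinates of the
initial state, so $\Gap(P)\le\jump(P)$. Independent sampling has $\jump=1$.

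\begin{lemma}
\label{lem:compare}
The transition $P$ is $\pi$-reversible, and for all $f\in L^2(\pi)$,
\[
  \Dir(P,f)\le\Dir(\bar P,f)=\E\,\Var(f(X)\mid\cloud)\le\Var_\pi(f).
\]
If $G_t\le1$ for all $t$, then also
$\Dir(P,f)\ge\E[\epsilon_\cloud\Var(f(X)\mid\cloud)]$, where
\[
  \epsilon_\cloud=\Big(1-\frac1N\Big)^{T-1}
  \frac{\sum_i g(X^{(i)})}{\sum_i g(X^{(i)})+2(T-1)/\mathcal{Z}}.
\]
\end{lemma}

The proof, in Appendix \ref{app:compare}, applies known arguments for the
CPF \cite{adh,cs,alv,ldm} conditionally on the cloud.

\section{Area laws}
\label{sec:area}

The conserved quantity is a jump size adapted to the target.

\begin{assumption}[Regular density]
\label{a:regular}
The probability density $p=e^{-U}$ on a Euclidean space has a continuously
differentiable $U$, and $\int(|x|^2+|\nabla U(x)|^2)p(x)\ud x<\infty$.
\end{assumption}

The symmetrised Bregman divergence of $U$ is
\[
  D(x,x')=(x'-x)\cdot\big(\nabla U(x')-\nabla U(x)\big).
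\]
It is non-negative if $p$ is log-concave, and equals
$|\Sigma^{-1/2}(x'-x)|^2$ if $p$ is Gaussian with covariance $\Sigma$. When
$D$ may change sign, integrals over $(0,\infty)$ below are limits of
integrals over compact intervals.

\subsection{Fully diffuse initialisation}

Let $Z$ have a symmetric distribution on $\R^d$ without atoms, and let
$Q_s(x,\uarg)$ be the law of $x+sZ$. Denote the corresponding transitions
by $P_s$ and $\bar P_s$. A Gaussian $Z$ gives the FDI-CPF of \cite{kv}.

\begin{theorem}
\label{thm:area}
Consider a fully diffuse model whose first marginal $p$ satisfies
Assumption \ref{a:regular}. Let $J(s)=\E D(X_1,X_1')$ under $\bar P_s$, and
let $H(s)=-\E\sum_i w_i\log w_i$. Then, for all $0<s_1<s_2<\infty$,
\[
  \int_{s_1}^{s_2}J(s)\frac{\ud s}{s}=2\big(H(s_1)-H(s_2)\big),
  \qquad\text{and}\qquad
  \int_0^\infty J(s)\frac{\ud s}{s}=2\log N .
\]
\end{theorem}

The proof is in Appendix \ref{app:area}. It views the increments as a code
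book, the index $K$ as the message, the current state as noise, and $X_0$
as the received signal. The weights $w_i$ are then the posterior
probabilities of the messages. As $s$ grows, the uncertainty about $K$
falls from $\log N$ to zero, and $J/2$ is its rate of decrease.

Lemma \ref{lem:compare} transfers the law to the actual algorithm.

\begin{corollary}
\label{cor:gauss}
For a fully diffuse model with Gaussian $p$,
\[
  \int_0^\infty\jump(P_s)\frac{\ud s}{s}\le
  \int_0^\infty\jump(\bar P_s)\frac{\ud s}{s}=\frac{\log N}{d},
\]
with equality if $T=1$.
\end{corollary}

We make three remarks.
\begin{enumerate}[(i)]
\item No moments of $Z$ are needed. Heavy-tailed, multi-scale and badly
preconditioned increments all give the same area. A curve that is high on a
wider range of scales must be lower elsewhere.
\item Corollary \ref{cor:gauss} covers every linear-Gaussian model of the
form \eqref{eq:fk} with a flat initial measure, for any $T$. If $p$
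satisfies Assumption \ref{a:regular} and $U$ is $c$-strongly convex, the
same argument gives $\int_0^\infty\E|X_1'-X_1|^2\,\ud s/s\le2c^{-1}\log N$
under $P_s$.
\item Since $J(s)=-2sH'(s)$ almost everywhere, the expected jump is largest
where the mean entropy of the weights falls fastest in $\log s$. For
log-concave $p$, this entropy is non-increasing in $s$.
\end{enumerate}

\subsection{Proper initial distributions}

A general $Q$ has no scale parameter. We can vary the precision of the data
instead, and the law then holds on average over the data, on any state
space.

\begin{theorem}
\label{thm:proper}
Let $M_1$ be a probability, $Q$ be $M_1$-reversible, and
$\varphi:\X\to\R^{d'}$ be measurable. Let $Y=\varphi(X)+\sigma\xi$, where
$X\sim M_1$ and $\xi$ are independent, and the density $p$ of $\xi$
satisfies Assumption \ref{a:regular}. Obtain $X'$ from $X$ by Algorithm
\ref{alg:aicpf} with $T=1$ and $G_1(x)=p((Y-\varphi(x))/\sigma)$. Then
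\[
  \int_0^\infty \E D\Big(\frac{Y-\varphi(X)}{\sigma},
  \frac{Y-\varphi(X')}{\sigma}\Big)\frac{\ud\sigma}{\sigma}
  =2\,\E\,\Ent\Big(\frac1N\sum_{i=1}^N\delta_{\varphi(X^{(i)})}\Big),
\]
where $\Ent$ is the Shannon entropy. The right side is $2\log N$ if the
$\varphi(X^{(i)})$ are almost surely distinct.
\end{theorem}

This is also proved in Appendix \ref{app:area}. For example, take Gaussian
$M_1$, $\varphi(x)=x$ and standard normal $\xi$. The autoregressive
transitions of \cite{kv} then satisfy
$\int_0^\infty\sigma^{-3}\E|X'-X|^2\ud\sigma=2\log N$ for every value of
their parameter $\beta\in(0,1]$, including the standard CPF, $\beta=1$.

\section{Initialisation without tuning}
\label{sec:minimax}

Fix a fully diffuse model. For $\theta\in\R^d$ and $\sigma>0$, apply the
map $x\mapsto\theta+\sigma x$ to all states, transforming the transitions,
the potentials and the test functions accordingly. This is the same model,
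written with another origin and unit. Let $P^{\theta,\sigma}$ be its
AI-CPF, run with a non-adaptive initialisation that may depend on the
original model, on $N$ and on $R>1$, but not on $(\theta,\sigma)$. Below,
$\inf_{\theta,\sigma}$ is over $\theta\in\R^d$ and $\sigma\in[1,R]$, and
\[
  \gamma(N,R)=\min\Big\{1,\frac{\log N}{d\log R}\Big\}.
\]
If $\sigma$ were known, the random walk $Q_{\sigma s}$ would perform
equally well for all $(\theta,\sigma)$. Any dependence on $R$ is thus the
price of not tuning.

\subsection{Upper bounds}

The next result does not require $Q$ to be translation invariant.

\begin{theorem}
\label{thm:upper}
Consider a fully diffuse model, with any $T\ge1$.
\begin{enumerate}[(i)]
\item There is a bounded non-constant function $f$ of $x_1$ such that for
all $N\ge2$, all $R>1$ and all non-adaptive initialisations,
\[
  \inf_{\theta,\sigma}\Gap(P^{\theta,\sigma})\le
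  \inf_{\theta,\sigma}\eff(P^{\theta,\sigma},f)\le96\,\frac{\log N}{\log R}.
\]
\item If $p$ is Gaussian, then for all $N\ge2$, all $R>1$ and all
non-adaptive initialisations,
\[
  \inf_{\theta,\sigma}\Gap(P^{\theta,\sigma})\le
  \inf_{\theta,\sigma}\jump(P^{\theta,\sigma})\le\gamma(N,R).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}. Part (i) needs no smoothness or
moments. Part (ii) remains true, with the same proof, when the $Q_\zeta$
are reversible with respect to a measure with a positive Lebesgue density,
and $G_1$ is divided by this density to keep the targets unchanged. It
therefore also covers the autoregressive transitions.

\subsection{An asymptotically optimal initialisation}

For any random vector $Z$, let $Q(x,\uarg)$ be the law of $Z-x$. This is a
mixture of measure-preserving involutions, so it is Lebesgue-reversible
without any symmetry of $Z$. Its cloud is
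\begin{equation}
  \label{eq:cloud}
  X^{(i)}=X_1+Z_i-Z_K,
\end{equation}
where $Z_1,\ldots,Z_N$ are independent copies of $Z$.

A cloud of $N$ points in $\R^d$ can resolve an interval of log-scales of
length about $(\log N)/d$. Algorithm \ref{alg:window} places such a window
uniformly at random on $[0,\log R]$, wrapping it around at the end. When
the window wraps, the cloud has to serve both the largest and the smallest
scales, and it does so by forming $m$ tight clusters. We take $N$ large
enough that $b\ge2$ and $\ell>0$ below.

\begin{algorithm}
\caption{$\textsc{RandomWindow}(N,R,d)$}
\label{alg:window}
\begin{algorithmic}[1]
\State Set $L=\log R$, $b=\log N$ and $\ell=\min\{L,\ (\log N)/d-5\log b\}$.
\State Draw $u$ uniformly from $[0,L]$. Set $v=\min\{L,u+\ell\}$ and
$v'=u+\ell-v$.
\State Set $a_1=be^{v}$, $a_2=be^{v'}$ and $m=\lceil(b^3e^{v-u})^d\rceil$.
\State Draw $C_1,\ldots,C_m$ independently and uniformly from $[0,1]^d$,
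and set $\zeta=(u,C_{1:m})$.
\State \textbf{output} $Q_\zeta(x,\uarg)=$ the law of $a_1C_I+a_2\Xi-x$
given $\zeta$, where $I$ and $\Xi$ are independent and uniform on
$\{1{:}m\}$ and $[0,1]^d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lower}
Fix a fully diffuse model with bounded potentials, and use Algorithm
\ref{alg:window}. The following hold as $N\to\infty$, uniformly in $R>1$.
\begin{enumerate}[(i)]
\item For each fixed non-constant $f\in L^2(\pi)$, we have
$\inf_{\theta,\sigma}\eff(P^{\theta,\sigma},f)\ge(1-o(1))\gamma(N,R)$.
\item If $T=1$ and $p$ is Gaussian, then
$\inf_{\theta,\sigma}\Gap(P^{\theta,\sigma})\ge(1-o(1))\gamma(N,R)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The two theorems together give
the minimax efficiency.

\begin{corollary}
\label{cor:minimax}
Fix a fully diffuse model with bounded potentials and Gaussian $p$. With
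the supremum taken over all non-adaptive initialisations,
\begin{equation}
  \label{eq:minimax}
  \sup\ \inf_{\theta,\sigma}\jump(P^{\theta,\sigma})=(1+o(1))\,\gamma(N,R)
\end{equation}
as $N\to\infty$, uniformly in $R>1$. If $T=1$, the same holds with $\Gap$
in place of $\jump$. If $T=1$, then \eqref{eq:minimax} for $\jump$ also
holds as $R\to\infty$ with $N\ge2$ fixed.
\end{corollary}

\begin{proof}
For $N\to\infty$, combine Theorem \ref{thm:upper}(ii) with Theorem
\ref{thm:lower}, applying part (i) of the latter to the $d$ standardised
coordinates. For fixed $N$, use $Q_s$ with $\log s$ uniform on
$[-\sqrt L,L+\sqrt L]$, where $L=\log R$. In the original units, $Q_s$
becomes $Q_{s/\sigma}$. Hence, by Corollary \ref{cor:gauss},
\[
  \inf_{\theta,\sigma}\jump(P^{\theta,\sigma})\ge
  \frac{1}{L+2\sqrt L}\int_{-\sqrt L}^{\sqrt L}\jump(P_{e^t})\,\ud t
  =(1-o(1))\frac{\log N}{dL}. \qedhere
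\]
\end{proof}

In this setting, guaranteeing $\jump\ge\varepsilon$ for a given
$\varepsilon\in(0,1)$ requires $N\ge R^{d\varepsilon}$, and
$N=R^{d\varepsilon+o(1)}$ suffices as $R\to\infty$. The necessary condition
is not asymptotic. For instance, with $d=3$ and $R=1000$, no non-adaptive
initialisation guarantees $\jump\ge1/2$ with fewer than $31\,000$
particles, and $64$ particles cannot guarantee more than $0.21$.

\section{Discussion}
\label{sec:discussion}

The results quantify what adaptation achieves in the AI-CPF. Without it,
the worst-case efficiency at a fixed $N$ decays at least like $1/\log R$ in
every fully diffuse model, and keeping it constant takes a number of
particles that is a power of $R$. The loss at a fixed $N$ can nevertheless
be kept logarithmic. For a static Gaussian target, a log-uniform random
scale is already optimal for the squared jump as $R\to\infty$. This
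suggests using it in the early iterations, before an adaptation has found
the scale. Algorithm \ref{alg:window} serves to identify the sharp
constant. It needs $d\log\log N$ to be small relative to $\log N$, and we
do not propose it for practical use.

The upper bounds use the fact that the old and new initial states are
conditionally independent and identically distributed given a particle
system with $N$ initial points. They make no claim about multiple-try
Metropolis, or about methods that place new particles after evaluating the
target. Two questions remain open here. We do not know whether Theorem
\ref{thm:upper}(i) holds with an additional factor of order $1/d$ for all
models. For $T>1$, we have proved attainment for each fixed test function,
but not for the spectral gap.

\appendix

\section{Proof of Lemma \ref{lem:compare}}
\label{app:compare}

Write $x_t^{(i)}$ for the particles at time $t$, and $k_t$ for the index of
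the reference. Set
\[
  S_t=\sum_iG_t(x_t^{(i)}),\qquad W_t^{(i)}=\frac{G_t(x_t^{(i)})}{S_t},
  \qquad m_t(\uarg)=\sum_iW_{t-1}^{(i)}M_t(x_{t-1}^{(i)},\uarg).
\]
By \eqref{eq:joint}, given $\cloud$, the law of $(k_1,X_{2:T})$ is
proportional to $G_1(x_1)\prod_{t\ge2}M_t(x_{t-1},\ud x_t)G_t(x_t)$, with
$x_1=x_1^{(k_1)}$.

\subsection*{Upper bound}
With ancestor tracing, let $A_t^i$ be the ancestor of particle $i$ of time
$t$, so that $k_{t-1}=A_t^{k_t}$. Given $\cloud$, the joint law of the
particles, the ancestors and $k_T$ is proportional to
\[
  G_T(x_T^{(k_T)})\prod_{t=2}^T\Big[S_{t-1}\prod_{i=1}^N
  W_{t-1}^{(A_t^i)}M_t\big(x_{t-1}^{(A_t^i)},\ud x_t^{(i)}\big)\Big].
\]
Given all particles and ancestors, the input path thus has the law used to
pick the output. With backward sampling, sum out the ancestors. The joint
density of the particles and $k_{1:T}$ is then proportional to
\[
  G_T(x_T^{(k_T)})\prod_{t=2}^T\Bigg[
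  \frac{W_{t-1}^{(k_{t-1})}M_t\big(x_{t-1}^{(k_{t-1})},x_t^{(k_t)}\big)}
       {m_t\big(x_t^{(k_t)}\big)}\;
  S_{t-1}\prod_{i=1}^Nm_t\big(x_t^{(i)}\big)\Bigg].
\]
Given all particles, $k_{1:T}$ thus has the backward sampling law.

In both cases, $X$ and $X'$ are conditionally independent and identically
distributed given a $\sigma$-field $\mathcal F\supset\sigma(\cloud)$. Hence
$P$ is reversible, and
\[
  \Dir(P,f)=\E\,\Var(f(X)\mid\mathcal F)\le\E\,\Var(f(X)\mid\cloud)
  =\Dir(\bar P,f)\le\Var_\pi(f).
\]

\subsection*{Lower bound}
Condition on $\cloud$, the reference path and its indices. Keep only the
outputs that avoid the reference index at times $2,\ldots,T$. Their law is
\begin{equation}
  \label{eq:double}
  (N-1)^{T-1}\sum_{j=1}^N\delta_{X^{(j)}}(\ud y_1)G_1(y_1)
  \Big[\prod_{t=2}^TM_t(y_{t-1},\ud y_t)G_t(y_t)\Big]\,
  \E^y\Big[\prod_{t=1}^TS_t^{-1}\Big].
\end{equation}
Under $\E^y$, at each $t\ge2$ one particle is the reference, one is $y_t$,
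and the other $N-2$ are drawn from $m_t$. Indeed, the step from $y_{t-1}$
to $y_t$ contributes $G_{t-1}(y_{t-1})M_t(y_{t-1},\ud y_t)/S_{t-1}$. For
ancestor tracing this is immediate, and for backward sampling it is the
product of $m_t(\ud y_t)$ and the backward probability. The final selection
contributes $G_T(y_T)/S_T$.

Let $h_T=1$ and $h_{t-1}=M_t(G_th_t)\le1$, so that $G_1h_1=\mathcal{Z}g$.
Put $S_t(\phi)=\sum_iG_t(x_t^{(i)})\phi(x_t^{(i)})$ and
$\phi_t=h_t+2(T-t)/N$. Because $S_t\le N$,
\[
  S_{t-1}\,\E^y[S_t(\phi_t)\mid\text{particles up to time }t-1]
  \le NS_{t-1}(h_{t-1})+\big(2+2(T-t)\big)S_{t-1}=NS_{t-1}(\phi_{t-1}).
\]
Iterating from $t=T$ gives
\[
  \E^y\prod_{t=1}^TS_t\le N^{T-1}S_1(\phi_1)
  \le N^{T-1}\Big(\mathcal{Z}\sum_ig(X^{(i)})+2(T-1)\Big).
\]
By Jensen's inequality, \eqref{eq:double} is at least
$\epsilon_\cloud\pi_\cloud(\ud y_{1:T})$. Since the input has the law
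$\pi_\cloud$ given $\cloud$, the claim follows. \qed

\section{Proof of Theorems \ref{thm:area} and \ref{thm:proper}}
\label{app:area}

The following lemma is the form of the identities in \cite{gsv,gsv2,mmru}
that we need. We include a proof.

\begin{lemma}
\label{lem:channel}
Let $p$ satisfy Assumption \ref{a:regular}, and let $\mu$ be a finitely
supported probability on the same space. Let $V\sim\mu$ and $\xi\sim p$ be
independent, and $Y_s=\xi-sV$. Let $V'$ be a conditionally independent copy
of $V$ given $Y_s$, and $\xi'=Y_s+sV'$. Denote $j(s)=\E D(\xi,\xi')$, and
let $h(s)$ be the conditional entropy of $V$ given $Y_s$. Then $|j(s)|$ is
bounded by a constant depending only on $p$, and
\[
  \int_{s_1}^{s_2}j(s)\frac{\ud s}{s}=2\big(h(s_1)-h(s_2)\big),\qquad
  \lim_{s\to0}h(s)=\Ent(\mu),\qquad\lim_{s\to\infty}h(s)=0.
\]
\end{lemma}

\begin{proof}
The pair $(\xi,\xi')$ is exchangeable, with marginals $p$. The
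Cauchy--Schwarz inequality gives
$|j(s)|\le4(\E|\xi|^2\,\E|\nabla U(\xi)|^2)^{1/2}$.

The conditional probability of $V=z$ given $Y_s$ is proportional to
$\mu(z)p(Y_s+sz)$. Hence, for $s\ge0$,
\[
  h(s)=\E\log\frac{\sum_z\mu(z)\,p(\xi+s(z-V))}{\mu(V)\,p(\xi)}.
\]
For fixed $(V,\xi)$, the logarithm is continuously differentiable in $s$,
with derivative $-\E[\nabla U(\xi')\cdot(V'-V)\mid V,\xi]$. The mean
absolute value of this derivative is at most $\E|\nabla U(\xi)|$ times the
diameter of the support of $\mu$. By Fubini's theorem, $h$ is Lipschitz on
$[0,\infty)$, and
\[
  h(s_1)-h(s_2)=\int_{s_1}^{s_2}
  \E\big[\nabla U(\xi')\cdot(\xi'-\xi)\big]\frac{\ud s}{s}.
\]
By exchangeability, the last expectation equals $j(s)/2$. Clearly
$h(0)=\Ent(\mu)$. As $s\to\infty$, the support point nearest to
$-Y_s/s=V-\xi/s$ is $V$ with probability tending to one, so $h(s)\to0$ by
Fano's inequality.
\end{proof}

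\begin{proof}[Proof of Theorem \ref{thm:area}]
By the symmetry of $Z$, we may write $X_0=X_1-sZ_K$ and $X^{(i)}=X_0+sZ_i$
for all $i$, where $Z_{1:N}$ are independent copies of $Z$, independent of
$(X_1,K)$. Condition on $Z_{1:N}$, which are almost surely distinct. Apply
Lemma \ref{lem:channel} with $V=Z_K$ and $\xi=X_1$. Then $Y_s=X_0$ and
$\Ent(\mu)=\log N$. The conditional probabilities of $V$ are $w_{1:N}$, so
$(\xi,\xi')$ has the law of $(X_1,X_1')$ under $\bar P_s$. Finally, average
over $Z_{1:N}$. The uniform bound on $j$ and $0\le h\le\log N$ justify
exchanging the average with the integral and the limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
Here $X\sim M_1$, and the cloud is generated without using $Y$. By
\eqref{eq:joint} with $g\equiv1$, the index $K$ is uniform given $\cloud$,
and $\xi$ is independent of both. Condition on $\cloud$, and apply Lemma
\ref{lem:channel} with $V=-\varphi(X^{(K)})$ and $s=1/\sigma$. Then
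$Y_s=Y/\sigma$, and the selection of the algorithm is a draw from the
conditional law of $K$ given $Y$. Thus $\xi$ and $\xi'$ are the two
residuals in the statement. Average over $\cloud$ as above.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

For part (i), we use a deterministic substitute for the area law. Let
$\psi:\R\to[0,1]$ equal one on $[-1,1]$, vanish outside $(-3,3)$, and be
linear in between. Let $\omega(t)=1/(4+|t|)$.

\begin{lemma}
\label{lem:pointwise}
Let $x,\delta_1,\ldots,\delta_N\in\R$, with $\delta_k=0$ for some $k$, and
\[
  F(s)=\frac{\sum_i\omega(x+s\delta_i)\,
  \big(\psi(x+s\delta_i)-\psi(x)\big)^2}{\sum_i\omega(x+s\delta_i)}.
\]
Then $\int_0^\infty F(s)\,\ud s/s\le12\log N$.
\end{lemma}

\begin{proof}
Suppose first that $|x|\le4$. For all $t$, we have
$\omega(t)/2\le\omega(x+t)\le2\omega(t)$ and
\[
  \big(\psi(x+t)-\psi(x)\big)^2\le\min\{1,t^2/4\}\le\frac{3|t|}{4+|t|}.
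\]
Because $-s\frac{\ud}{\ud s}\omega(s\delta)
=\omega(s\delta)|s\delta|/(4+|s\delta|)$, it follows that
\[
  F(s)\le-12\,s\frac{\ud}{\ud s}\log\sum_i\omega(s\delta_i).
\]
The last sum starts from $N/4$ and stays at least $1/4$, which gives the
claim.

By symmetry, it remains to consider $x>4$. Then $\psi(x)=0$, and the index
$i$ contributes to the numerator only if $\delta_i<0$ and
$s|\delta_i|\in[x-3,x+3]$. This set of $s$ has $\ud s/s$-measure at most
$6/(x-3)$. Order the negative $\delta_i$ by increasing absolute value. When
the $r$th of them contributes, the first $r$ of the corresponding points
and $x$ itself lie in $[-3,x]$. The denominator is then at least
$(r+1)/(4+x)$, and the term in the numerator is at most $1/4$. Therefore
\[
  \int_0^\infty F(s)\frac{\ud s}{s}\le\frac{6(4+x)}{4(x-3)}
  \sum_{r=1}^{N-1}\frac1{r+1}\le12\log N. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
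Let $c_1<c_2<c_3$ be quartiles of the first coordinate under $p$. Let
$\tau:\R^d\to\R$ be the increasing affine function of this coordinate that
maps the shorter of $[c_1,c_2]$ and $[c_2,c_3]$ onto $[-1,1]$. Set
$f=\psi\circ\tau$. The events $f=1$ and $f=0$ both have probability at
least $1/4$, so $\Var_p(f)\ge1/8$.

In the model $(\theta,\sigma)$, write $X_1=\theta+\sigma\xi$ with
$\xi\sim p$, and let
\[
  t_i=\tau\Big(\frac{X^{(i)}-\theta}{\sigma}\Big)
  =\tau(\xi)+\frac{\delta_i}{\sigma},\qquad\text{where}\qquad
  \delta_i=\tau(X^{(i)})-\tau(X_1).
\]
The average $\hat f=\sum_i\omega(t_i)\psi(t_i)/\sum_i\omega(t_i)$ is a
function of the cloud. By Lemma \ref{lem:compare} and Jensen's inequality,
\begin{equation}
  \label{eq:Phi}
  \Dir(P^{\theta,\sigma},f)\le\E\big[(f(\xi)-\hat f)^2\big]
  \le\int p(z)\,\Phi(z,\sigma,\theta+\sigma z)\,\ud z .
\end{equation}
Here $\Phi(z,\sigma,y)\in[0,1]$ is the expectation of $F(1/\sigma)$, with
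$x=\tau(z)$ and with the $\delta_i$ of a cloud generated from $X_1=y$. The
law of these $\delta_i$ depends on $y$ only. Lemma \ref{lem:pointwise} thus
gives $\int_1^R\Phi(z,\sigma,y)\,\ud\sigma/\sigma\le12\log N$ for all $z$
and $y$.

Average \eqref{eq:Phi} over $\theta$ uniform on $[-n,n]^d$. For
$\sigma\le R$, replacing $\theta+\sigma z$ by $\theta$ changes the average
of $\Phi$ by at most $\min\{1,R\|z\|_1/n\}$. Integrating also with respect
to $\ud\sigma/\sigma$ over $[1,R]$, we get
\[
  (\log R)\inf_{\theta,\sigma}\Dir(P^{\theta,\sigma},f)
  \le12\log N+(\log R)\int p(z)\min\{1,R\|z\|_1/n\}\,\ud z .
\]
Let $n\to\infty$, and divide by $\Var_p(f)\log R$.
\end{proof}

The family of Gaussian posteriors in the next proof is the one underlying
stochastic localisation \cite{eldan,eam}.

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
An invertible linear change of variables preserves Lebesgue-reversibility.
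After such a change and a reparameterisation of $\theta$, we may assume that
the first marginals are $\mathcal N(\theta,\sigma^2I)$. By Lemma
\ref{lem:compare}, $\jump(P^{\theta,\sigma})\le\bar e(\theta,\sigma)\le1$,
where $\bar e(\theta,\sigma)=\jump(\bar P^{\theta,\sigma})$. This quantity
depends on the model only through its first marginal.

Draw $V\sim\mathcal N(0,R^2I)$, generate a cloud $\cloud$ from $X_1=V$, and
let $\xi$ be an independent standard normal vector. Given $Y_s=\xi-sV$, the
law of $V$ is $\mathcal N(\theta_s,\sigma_s^2I)$, where
\[
  \sigma_s^{-2}=R^{-2}+s^2,\qquad\theta_s=-s\sigma_s^2Y_s .
\]
Let $V'$ be a conditionally independent copy of $V$ given $(\cloud,Y_s)$.
The cloud is independent of $Y_s$ given $V$. Therefore, conditionally on
$Y_s$, the pair $(V,V')$ has the law of $(X_1,X_1')$ under
$\bar P^{\theta_s,\sigma_s}$. Hence
\[
  \E\big[s^2|V'-V|^2\big]=2d\,s^2\sigma_s^2\,\E\,\bar e(\theta_s,\sigma_s).
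\]
Conditionally on $\cloud$, on the other hand, $V$ takes at most $N$ values,
and Lemma \ref{lem:channel} applies with $D(\xi,\xi')=s^2|V'-V|^2\ge0$.
Averaging over $\cloud$ gives
\[
  2d\int_0^\infty\E\,\bar e(\theta_s,\sigma_s)\,s\sigma_s^2\,\ud s\le2\log N.
\]
Now $s\sigma_s^2\,\ud s=-\ud\sigma_s/\sigma_s$, and $\sigma_s$ decreases
from $R$ to $0$. Keeping only $\sigma_s\in[1,R]$, we obtain
$d(\log R)\inf_{\theta,\sigma}\bar e(\theta,\sigma)\le\log N$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We rescale the potentials so that $G_t\le1$. Then $p\le1/\mathcal{Z}$.

\begin{definition}
Let $q$ be a probability density on $\R^d$ and $n\ge2$. The pair $(q,n)$ is
\emph{$\delta$-flat} if
\[
  \|q(\uarg+z)-q\|_1\le\delta|z|\quad\text{for all }z,
  \qquad\text{and}\qquad\Leb\{q>0\}\le\delta n .
\]
We write $\Lambda_{q,n}$ for the idealised AI-CPF with $n$ particles and
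the cloud \eqref{eq:cloud}, where $Z\sim q$.
\end{definition}

\begin{lemma}
\label{lem:flat}
The following hold as $\delta\to0$, uniformly over $\delta$-flat pairs.
\begin{enumerate}[(a)]
\item $\Dir(\Lambda_{q,n},f)\to\Var_\pi(f)$ for each $f\in L^2(\pi)$.
\item $\sum_{i=1}^np(X^{(i)})\to\infty$ in probability.
\item If $T=1$ and $p$ is Gaussian, then $\Gap(\Lambda_{q,n})\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $K=1$. Put $\rho(z)=q(Z_1+z)/q(Z_1)$ and $\lambda=(n-1)q(Z_1)$.
Flatness gives
\begin{equation}
  \label{eq:flat}
  \E\rho(z)\le1,\qquad\E|\rho(z)-1|\le\min\{2,\delta|z|\},\qquad
  \Pr(\lambda\le t)\le2\delta t .
\end{equation}
Start from $X_1=x$. By Jensen's inequality given $Z_1$, the moves to a
particle $i\neq1$ have a density at $y$ which is at least
\[
  p(y)\,\E\bigg[\frac{\lambda\rho(y-x)}
  {2\|p\|_\infty+\lambda\int\rho(z-x)p(z)\ud z}\bigg].
\]
By \eqref{eq:flat}, the non-negative ratio tends to one in probability,
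uniformly for $x$ and $y$ in any ball $B$. So, for every $B$, every
$\eta>0$ and all small $\delta$,
\begin{equation}
  \label{eq:minor}
  \Pr(X_1'\in\ud y,\ \text{selected index}\ne1\mid X_1=x)
  \ge(1-\eta)p(y)\ud y,\qquad x,y\in B.
\end{equation}
It follows that
\[
  \Dir(\Lambda_{q,n},f)\ge\frac{1-\eta}{2}\iint_{x_1,y_1\in B}
  (f(x)-f(y))^2\,\pi(\ud x)\pi(\ud y),
\]
which gives (a), as $B$ and $\eta$ are arbitrary. It also follows that the
probability of selecting the index $1$ tends to zero. This probability is
$\E[p(X_1)/\sum_ip(X^{(i)})]$, and $p(X_1)>0$ has a fixed law, so (b) holds.

For (c), we may assume that $p$ is standard normal, because an affine map
changes $\delta$ only by a constant factor. Let $B$ be the centred ball of
radius $r_0\ge3$. We first bound
\[
  \kappa=\sup_{x\notin B}\Pr\big(|X'|\ge|x|\bigm|X=x\big).
\]
Below, $c$ denotes constants depending only on $d$. Fix $|x|=r>r_0$, and
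let $O=\sum_{i\ge2}p(X^{(i)})1(|X^{(i)}|\ge r)$. By \eqref{eq:flat},
\[
  \E[O/\lambda]=\int_{|z|\ge r}\E\rho(z-x)\,p(z)\ud z\le c\,r^dp(x).
\]
Let $A$ be the unit ball centred at $(1-2/r)x$. For $z\in A$, we have
$|z-x|\le3$ and $p(z)\ge e^{r-1/2}p(x)$. Given $Z_1$, the number $n_A$ of
particles in $A$ is binomial with mean $\lambda\int_A\rho(z-x)\ud z$. By
\eqref{eq:flat} and Chebyshev's inequality, the event
$\{\lambda\ge1,\ n_A\ge\lambda\Leb(A)/2\}$ has probability $1-o(1)$,
uniformly in $x$. On this event, the probability of selecting a point of
norm at least $r$ is at most
\[
  \frac{p(x)+O}{n_Ae^{r-1/2}p(x)}
  \le c\,e^{-r}\Big(1+\frac{O}{\lambda p(x)}\Big).
\]
Consequently, $\kappa\le o(1)+c\sup_{r\ge r_0}r^de^{-r}$.

Now take $f$ with $p(f)=0$ and $p(f^2)=1$, and put $\eta'=\eta+p(B^c)$. We
split $\E[f(X)f(X')]$ into three parts, using the symmetry of the law of
$(X,X')$ and the Cauchy--Schwarz inequality.
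\begin{enumerate}[(1)]
\item On $B\times B$, by \eqref{eq:minor}, this law is $(1-\eta)p\otimes p$
plus a symmetric non-negative measure with marginals at most $\eta'p$.
Since $p(f1_B)^2=p(f1_{B^c})^2\le p(B^c)$, the contribution is at most
$2\eta'$.
\item For $x\in B$, we have $\Pr(X'\notin B\mid X=x)\le\eta'$. The event
that exactly one of $X,X'$ is in $B$ thus contributes at most
$2\sqrt{\eta'}$.
\item The event that neither is in $B$ contributes at most
$2\E[|f(X)f(X')|;\,X\notin B,\,|X'|\ge|X|]\le2\sqrt\kappa$.
\end{enumerate}
Hence $1-\Gap(\Lambda_{q,n})\le2\eta'+2\sqrt{\eta'}+2\sqrt\kappa$. Let
$\delta\to0$, and then $\eta\to0$ and $r_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We work in the original units of the model. There the cloud is
$X^{(i)}=X_1+Z_i-Z_K$, with
\[
  Z_i=(a_1C_{I_i}+a_2\Xi_i)/\sigma,
\]
where the $(I_i,\Xi_i)$ are independent copies of $(I,\Xi)$. Nothing
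depends on $\theta$. The definitions give
\[
  0\le v'\le u\le v,\qquad(v-u)+v'=\ell,\qquad e^{d\ell}\le Nb^{-5d},
  \qquad m\le2(b^3e^{v-u})^d\le N.
\]
Every point of $[0,L]$ belongs to the window $\mathcal W=[0,v')\cup[u,v]$
with probability $\ell/L$. Condition on a value of $u$ for which
$\log\sigma\in\mathcal W$. We claim that, as $N\to\infty$,
\begin{equation}
  \label{eq:claim}
  \E\,\Var(f(X)\mid\cloud)\ge(1-o(1))\Var_\pi(f)
  \qquad\text{and}\qquad
  \sum_ip(X^{(i)})\to\infty\ \text{in probability},
\end{equation}
uniformly in $(R,\sigma,u)$. In the setting of (ii), the first statement is
also uniform in $f$. We use the fact that a mixture $q$ of uniform
densities on translates of a cube of side at least $b$ satisfies
\begin{equation}
  \label{eq:cube}
  \|q(\uarg+z)-q\|_1\le2\sqrt d\,|z|/b .
\end{equation}

\emph{Case $\log\sigma\in[0,v')$.} Condition also on $C_{1:m}$. The $Z_i$
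are then independent, and their density $q$ is a mixture over $m$ cubes of
side $a_2/\sigma\ge b$. Moreover,
\[
  \Leb\{q>0\}\le ma_2^d\le2(b^4e^\ell)^d\le2N/b .
\]
So $(q,N)$ is $O(1/b)$-flat, and Lemma \ref{lem:flat} gives
\eqref{eq:claim}.

\emph{Case $\log\sigma\in[u,v]$.} Here we extract a sub-cloud with at most
one particle from each cluster. Say that an index $i$ has rank $r$ if it is
the $r$th index with the value $I_i$. Let $\mathcal J$ be the set of
indices with the same rank as $K$. Given $I_{1:N}$ and $\mathcal J$, the
index $K$ is uniform on $\mathcal J$. The $Z_i$, $i\in\mathcal J$, involve
distinct centres, so they are conditionally independent, with the density
$q$ of $(a_1C_1+a_2\Xi)/\sigma$. This density satisfies \eqref{eq:cube},
because $a_1/\sigma\ge b$. Since $a_2\le a_1$,
\[
  \Leb\{q>0\}\le(2be^{v-u})^d\le2^dm/b^2 .
\]
Thus $(q,|\mathcal J|)$ is $O(1/b)$-flat whenever $|\mathcal J|\ge m/b$;
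note that $m/b\ge2$.

We next show that $|\mathcal J|\ge m/b$ with high probability. Let $n_j$ be
the number of indices $i$ with $I_i=j$. There are $\#\{j:n_j\ge r\}$
indices of rank $r$, and the sets $\{j:n_j\ge r\}$ decrease with $r$. The
indices whose rank is shared by fewer than $m/b$ indices therefore lie in
fewer than $m/b$ clusters altogether. By the Cauchy--Schwarz inequality,
there are at most $((m/b)\sum_jn_j^2)^{1/2}$ such indices. Because
$\E\sum_jn_j^2\le N+N^2/m\le2N^2/m$, and $K$ is uniform and independent of
$I_{1:N}$,
\[
  \Pr(|\mathcal J|<m/b)\le\sqrt{2/b}.
\]

Given $(Z_{1:N},I_{1:N})$, the pair $(K,X_1-Z_K)$ has the density
$p(y+Z_k)/N$ at $(k,y)$. Given $(\cloud,Z_{1:N},I_{1:N},\mathcal J)$, the
law of $K$ is therefore proportional to $p(X^{(k)})$ on $\mathcal J$.
Further conditioning can only reduce the mean conditional variance, so
\[
  \E\,\Var(f(X)\mid\cloud)\ge
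  \E\big[\Dir(\Lambda_{q,|\mathcal J|},f);\ |\mathcal J|\ge m/b\big].
\]
Also $\sum_ip(X^{(i)})\ge\sum_{i\in\mathcal J}p(X^{(i)})$. Lemma
\ref{lem:flat} gives \eqref{eq:claim} again.

\emph{Conclusion.} By \eqref{eq:claim}, $\epsilon_\cloud\to1$ in
probability. Still conditionally on $u$, Lemma \ref{lem:compare} bounds the
Dirichlet form of the actual algorithm from below by
\[
  \E\,\Var(f(X)\mid\cloud)-\E\big[(1-\epsilon_\cloud)f(X)^2\big]
  \ge(1-o(1))\Var_\pi(f),
\]
because $f(X)^2$ is integrable and has a fixed law. If $T=1$, then
$\epsilon_\cloud=1$, so in the setting of (ii) the bound is uniform in $f$.
The values of $u$ with $\log\sigma\notin\mathcal W$ contribute a
non-negative amount. Averaging over $u$ thus gives
$\eff(P^{\theta,\sigma},f)\ge(1-o(1))\ell/L$. Both parts follow, because
\[
  \frac{\ell}{L}\ge\Big(1-\frac{5d\log\log N}{\log N}\Big)\gamma(N,R).
  \qedhere
\]
\end{proof}

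\end{document}
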